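# On-line Learning of Decision Trees and the Scope of Credit Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Maass showed that the thresholds which define a rectangle can be learned efficiently from counterexamples, although a counterexample does not reveal which threshold is wrong. We settle the general question behind their solution of this "credit assignment problem":

*For which Boolean functions $F$ can the concepts $F([x_1\le b_1],\ldots,[x_d\le b_d])$ over $\{1,\ldots,n\}^d$ be learned on-line, with hypotheses of the same form, in time polynomial in $d$ and $\log n$?*

This is possible exactly when $F$ is computed by a decision tree in which each variable labels at most one node. For every other $F$, a learner can be forced to make $n-2$ errors, whatever its computing power.

The positive half rests on a polynomial time algorithm that learns the thresholds of a decision tree of any given shape. It also applies when the shape is unknown. Decision lists over numerical attributes become learnable in polynomial time. Decision trees with $s$ leaves become learnable with $(2d)^{O(\log s)}\log n$ errors, in time polynomial in this bound. Thus the classical bound for Boolean decision trees extends to numerical attributes with a single factor $\log n$. For $\log s\le d^{1/5}$ we show that this is optimal, up to the constant in the exponent, for learners whose hypotheses are decision trees.

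## 1 Introduction

We study concepts over the domain $\{1,\ldots,n\}^d$, $n\ge2$, that are built from threshold tests. A *feature* is one of the $2d$ functions $x\mapsto x_i$ and $x\mapsto n+1-x_i$. A *test* is a condition $\varphi(x)\le\theta$, where $\varphi$ is a feature and $\theta\in\{0,\ldots,n\}$. The negation of a test is again a test.

A *shape* $T$ is a binary tree in which each inner node $v$ has a feature $\varphi_v$, a yes-subtree and a no-subtree, and each leaf has a label 0 or 1. Features may be repeated. We write $|T|$ for the number of leaves. A vector $b=(b_v)$ of thresholds turns $T$ into a *decision tree* $T_b$ with the test $\varphi_v(x)\le b_v$ at node $v$. We identify concepts with their indicator functions and set

$$TREE_n(T):=\{T_b \mid b_v\in\{0,\ldots,n\}\text{ for all inner nodes }v\}.$$

A leaf has *rank* 0. A tree whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and rank $r_0+1$ otherwise [EH]. The rank is at most $\log|T|$, where $\log$ has base 2. Trees of rank 1 are *decision lists* [R], and a rectangle is a decision list with $2d$ tests. Let $DT_n^d(s,r)$ be the class of concepts computed by decision trees with at most $s$ leaves and rank at most $r$.

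We use the on-line model of [L] and [CM]. The learner proposes a hypothesis $H$ for an unknown target $C^*\in\mathcal C$. If $H\neq C^*$, it is charged an *error* and receives a *counterexample* $(x,y)$ with $y=C^*(x)\ne H(x)$, chosen by an adversary. There are no membership queries. $LC(\mathcal C)$ is the least worst-case number of errors of a learner whose hypotheses belong to $\mathcal C$.

Chen and Maass [CM] learn rectangles efficiently with $O(d^2\log n)$ errors. They run one search procedure per threshold, blame every procedure that might have caused an error, and make the procedures tolerant of unjustified blame. In a rectangle the tests are combined by a single AND. The credit assignment problem arises for any way of combining them, and we ask how far it can be solved.

Earlier on-line algorithms for lists and trees fall into three groups.

- One can treat the $dn$ tests as Boolean variables. The algorithms of [HSW], [B], [S] then need $(dn)^{O(r)}$ steps for rank $r$. This is exponential in the number of bits of a threshold.
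- Attribute-efficient algorithms make a number of errors that is logarithmic in $n$. However, for lists of length $\ell$ the bounds contain a factor $2^{O(\ell)}$ (via [L]), or $\ell^D$ for $D$ alternations [NE], or $2^{\tilde O(\ell^{1/3})}$ [KS].
- The algorithms of [MW] and [BGGM] for unions of boxes run in time polynomial in $\log n$, but for an unbounded number of boxes they require constant $d$.

To our knowledge, no algorithm with time polynomial in $\ell$, $d$ and $\log n$ was known even for decision lists. With membership queries in addition, decision trees are learnable in polynomial time [BK]. If computation is free, the number of errors is governed by the combinatorial parameters of [BCGS] and [HLM]. Obstacles to learning products of arbitrary classes from learners for the factors are studied in [CS].

Our main algorithm (Theorem 3.1) learns $TREE_n(T)$ for every shape $T$ with $|T|^{O(1)}\log n$ errors, in polynomial time, and with hypotheses of shape $T$. Its basic component is described in section 2. It orders the thresholds along a path by priority, and narrows the blame down to one short interval for each threshold. The weights of these intervals are then raised, as in Clarkson's reweighting method [Cl].

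When this component is nested, the damage from unjustified blame accumulates from level to level. Tolerating it directly would cost a superpolynomial number of errors. In section 3 we bound the damage by partly retracting old blame: on a schedule determined by the sizes of the subtrees, new weights are averaged with earlier ones. Averaging with earlier weights was used for a different purpose by Bousquet and Warmuth [BW].

In section 4 we show that trees are the only architectures that admit such an algorithm. Section 5 treats trees of unknown shape.

## 2 A Sweep that Localizes the Blame

A *weight function* is a map $w$ from $\{0,\ldots,n\}$ to the positive rationals whose total weight $\|w\|$ is at most 1. For an integer $R\ge1$, the *$R$-grid* of $w$ consists of the points

$$g_k:=\min\{\theta \mid w(0)+\cdots+w(\theta)\ge k\|w\|/R\},\qquad k=0,\ldots,R.$$

Thus $0=g_0\le g_1\le\cdots\le g_R=n$. For $0\le k<R$, *gap number $k$* is the possibly empty set $\{\theta\mid g_k<\theta<g_{k+1}\}$. To *blame* a gap means to multiply $w$ by 4 on this gap, and then to divide all values of $w$ by $1+3/R$.

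**Lemma 2.1** *Blaming a gap yields a weight function.*

**Proof:** The points below $g_{k+1}$ have weight less than $(k+1)\|w\|/R$. The points up to and including $g_k$ have weight at least $k\|w\|/R$. Hence the gap has weight at most $\|w\|/R$, and the multiplication increases the total by a factor of at most $1+3/R$. ∎

Let $U$ be a shape. Following the no-edges from its root, one passes inner nodes $v_1,\ldots,v_m$ and arrives at a leaf. We call these nodes the *spine* of $U$, and this leaf the *last leaf* of $U$. Let $U_i$ be the yes-subtree of $v_i$. If $U$ is a single leaf, then $m=0$.

**Definition of the procedure $SWEEP(U)$:**

Each node $v_i$ is given an $R_i$-grid and a pointer $k_i$, initially $k_i=R_i$. The current threshold at $v_i$ is its grid point number $k_i$. The current thresholds inside $U_i$ are supplied by a subprocess, called an *attempt* at $v_i$. An attempt receives counterexamples, and after any of them it may *give up*.

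A counterexample to the current tree is routed along the spine by the current thresholds.

- If it enters $U_i$, it is handed to the current attempt at $v_i$. If that attempt now gives up, then $k_i$ is decreased by 1 and a new attempt at $v_i$ begins. The attempts at the other nodes continue.
- If it reaches the last leaf, the sweep *ends*.

No point passes a test with threshold 0, so the pointers never become negative.

Fix a threshold vector $b$. We call an example $(x,y)$ *true for $U$* if $y=U_b(x)$. An example that is true for $U$ need not be true for the subtree to which the sweep hands it.

**Lemma 2.2** *Assume that a sweep of $U$ ends and that all its counterexamples were true for $U$. Then there is an $i$ whose final pointer satisfies $k_i<R_i$, and for which one of the following holds.*

*a) $b_{v_i}$ lies in gap number $k_i$ of the grid of $v_i$.*

*b) The last attempt at $v_i$ that gave up received only examples that are true for $U_i$.*

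**Proof:** Let $h_j$ be the final threshold at $v_j$. Suppose $h_j\ge b_{v_j}$ for all $j$. Then the final counterexample reaches the last leaf in $U_b$ as well. Its label differs from the label of that leaf, so it is not true for $U$, a contradiction.

Hence there is a least $i$ with $h_i<b_{v_i}$. Since $h_i<n$, we have $k_i<R_i$. Let $g$ be grid point number $k_i+1$ of $v_i$. If $b_{v_i}<g$, then a) holds.

Otherwise let $(x,y)$ be an example received by the last attempt at $v_i$ that gave up. That attempt ran with threshold $g$, so $\varphi_{v_i}(x)\le g\le b_{v_i}$. The thresholds on the spine never increase during a sweep, so $\varphi_{v_j}(x)>h_j\ge b_{v_j}$ for all $j<i$. Thus $U_b$ sends $x$ into $U_i$, and b) holds. ∎

**Remark 2.3** *This already yields a learner for a decision list of given shape with $m\ge1$ tests.* Here every $U_i$ is a leaf. Let each attempt give up at its first counterexample, so that case b) is impossible. Start with uniform weights and repeat sweeps with $R_i=5m$. After each sweep, blame gap number $k_i$ at every $v_i$ with $k_i<R_i$.

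Each sweep raises $\sum_i\log w_{v_i}(b_{v_i})$ by at least $2-m\log(1+\frac{3}{5m})\ge1$. This sum starts at $-m\log(n+1)$ and never exceeds 0. A sweep receives at most $5m^2+1$ counterexamples, so there are $O(m^3\log n)$ errors.

## 3 A Learning Algorithm for $TREE_n(T)$ whose Running Time is Polynomial in $|T|$ and $\log n$

In this section the adversary may also give *false* counterexamples, that is, pairs $(x,y)$ with $y\ne H(x)=C^*(x)$.

**Theorem 3.1** *There is a deterministic algorithm that, given any shape $T$ with $s$ leaves, learns $TREE_n(T)$ with hypotheses from $TREE_n(T)$ and at most $s^{15}\log(n+1)$ errors. If $f$ of the counterexamples are false, it receives at most*

$$s^{14}\big(s\log(n+1)+2f\big)$$

*counterexamples. Its total running time is polynomial in $s$, $d$, $\log n$ and $f$.*

By negating tests we may assume that at every inner node the yes-subtree has at most as many leaves as the no-subtree. The *components* of $T$ are $T$ itself and the yes-subtrees of all inner nodes. Each inner node lies on the spine of exactly one component. Each leaf is the last leaf of exactly one component.

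For an inner node $v$, let $a_v$ be the number of leaves of its yes-subtree. Let $S_v$ be the number of leaves of the component on whose spine $v$ lies. Set

$$q_v:=S_v/a_v,\qquad t_v:=\lfloor q_v^5\rfloor,\qquad R_v:=5t_v.$$

Since $q_v\ge2$, we have $t_v\ge\frac{31}{32}q_v^5$. Together with $3\log e<4.4$, this gives

$$t_v\ge\tfrac32\,q_v^4,\qquad \log(1+3/R_v)\le q_v^{-5},\qquad R_vt_v\le5q_v^{10}.\tag{1}$$

An inner node $v$ anywhere in a component $U$ is called *remote in $U$* if $S_v^2\le|U|\,a_v$. The nodes on the spine of $U$ are not remote in $U$.

**Definition of a stage of a component $U$:**

The input is a family $w=(w_v)$ of weight functions, one for each inner node of $U$. If the stage ends, it outputs another such family $w'$.

1. Run $SWEEP(U)$, using the $R_{v_i}$-grid of $w_{v_i}$ at the spine node $v_i$. An attempt at $v_i$ consists of $t_{v_i}$ consecutive stages of $U_i$. The first has as input the restriction of $w$ to $U_i$, and each further one has as input the output of its predecessor. The attempt gives up when the last of these stages ends. The output of that stage is the *result* of the attempt. Note that all attempts at $v_i$ start from the same input.

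2. When the sweep ends, abandon all unfinished attempts and set $\tilde w:=w$. For every $i$ with $k_i<R_{v_i}$, blame gap number $k_i$ in $\tilde w_{v_i}$, and replace the restriction of $\tilde w$ to $U_i$ by the result of the last attempt at $v_i$ that gave up.

3. End the stage with the output
$$w'_v:=\begin{cases}(w_v+\tilde w_v)/2&\text{if } v \text{ is remote in } U,\\ \tilde w_v&\text{otherwise.}\end{cases}$$

In particular, a stage of a single leaf ends with its first counterexample. By Lemma 2.1, all functions that occur are weight functions.

The learning algorithm runs consecutive stages of $T$. The first has input $w_v\equiv1/(n+1)$, and each further one has as input the output of its predecessor. At any moment every component has exactly one running stage, and this stage supplies the thresholds on its spine. These thresholds form the hypothesis.

We analyze the algorithm in three lemmas.

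**Lemma 3.2** *A stage of $U$ receives at most $|U|^{14}$ counterexamples.*

**Proof:** We use induction on $|U|$. The claim is clear for a leaf. Otherwise, at most $R_{v_i}$ attempts at $v_i$ receive counterexamples. We have $|U_i|=|U|/q_{v_i}$, $q_{v_i}\ge2$ and $\sum_i1/q_{v_i}\le1$. By (1), the number of counterexamples is at most

$$1+\sum_iR_{v_i}t_{v_i}|U_i|^{14}\le1+5|U|^{14}\sum_iq_{v_i}^{-4}\le1+\tfrac58|U|^{14}\le|U|^{14}.\qquad∎$$

Fix $b$ with $C^*=T_b$. For a completed stage of $U$ with input $w$ and output $w'$, define the *gain at $v$* as

$$\gamma_v:=S_v^4\,\log\frac{w'_v(b_v)}{w_v(b_v)}.$$

The *gain of the stage* is the sum of $\gamma_v$ over all inner nodes $v$ of $U$. The coefficient $S_v^4$ does not depend on $U$, and the gains of consecutive stages telescope.

The next lemma makes no assumption about the counterexamples.

**Lemma 3.3** *In every completed stage of $U$, every inner node $v$ of $U$ satisfies $\gamma_v\ge-|U|^2a_v^2$.*

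**Proof:** We first show by induction on $|U|$ that

$$\log\frac{w'_v(b_v)}{w_v(b_v)}\ge-\left(\frac{|U|}{S_vq_v}\right)^5.\tag{2}$$

Averaging with $w_v$ preserves such a bound, so it suffices to prove it for $\tilde w_v$.

If $v$ is on the spine of $U$, then $S_v=|U|$ and at most one gap of $w_v$ is blamed. The bound follows from (1).

If $v$ lies in $U_i$, then $\tilde w_v$ either equals $w_v$ or results from it by $t_{v_i}\le(|U|/|U_i|)^5$ consecutive stages of $U_i$. The bound follows by adding (2) over these stages.

Now put $y:=|U|/(S_vq_v)=|U|a_v/S_v^2$. If $y<1$, the left side of (2) is at least $-y^5\ge-y^2$. If $y\ge1$, then $v$ is remote in $U$. Hence $w'_v\ge w_v/2$, and the left side of (2) is at least $-1\ge-y^2$. In both cases $\gamma_v\ge-S_v^4y^2=-|U|^2a_v^2$. ∎

**Lemma 3.4** *(Main Lemma) Every completed stage of $U$ has gain at least $-\frac12|U|^4$. If all its counterexamples were true for $U$, it has gain at least $|U|^4$.*

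**Proof:** Both subtrees of an inner node $v$ have at least $a_v$ leaves. So $v$ is the lowest common ancestor of at least $a_v^2$ pairs of leaves. Summing over the inner nodes of $U$, we get

$$\sum_v|U|^2a_v^2\le|U|^2\binom{|U|}2\le\tfrac12|U|^4.\tag{3}$$

Together with Lemma 3.3 this proves the first claim.

We prove the second claim by induction on $|U|$. It is vacuous for a leaf, since no counterexample to a leaf is true for that leaf. Otherwise let $i$ be as in Lemma 2.2.

*Case a):* The gap blamed at $v_i$ contains $b_{v_i}$, and $v_i$ is not remote in $U$. Therefore

$$\gamma_{v_i}=|U|^4\big(2-\log(1+3/R_{v_i})\big)\ge\tfrac32|U|^4.$$

By Lemma 3.3 and (3), the other nodes contribute at least $-\frac12|U|^4$.

*Case b):* On $U_i$, the family $\tilde w$ results from $w$ by $t_{v_i}$ consecutive stages whose counterexamples were all true for $U_i$. The induction hypothesis and (1) give

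$$\sum_{v\in U_i}S_v^4\log\frac{\tilde w_v(b_v)}{w_v(b_v)}\ge t_{v_i}|U_i|^4\ge\tfrac32|U|^4.$$

Passing from $\tilde w$ to $w'$ affects only the nodes that are remote in $U$. For such a node we have $w'_v\ge\tilde w_v/2$, so its term decreases by at most $S_v^4\le|U|^2a_v^2$. By Lemma 3.3, each inner node outside $U_i$ contributes at least $-|U|^2a_v^2$. Every node is charged at most once in this way, so by (3) the gain is at least $\frac32|U|^4-\frac12|U|^4$. ∎

**Proof of Theorem 3.1:** Suppose that $E$ stages of $T$ have been completed. Each of the $s-1$ values $w_v(b_v)$ started at $1/(n+1)$ and is at most 1. So the total gain of these stages is at most $(s-1)s^4\log(n+1)$.

At most $f$ of the stages received a false counterexample. By Lemma 3.4 the total gain is therefore at least $(E-\frac32f)s^4$. It follows that

$$E+1\le s\log(n+1)+2f.$$

Lemma 3.2 now gives the bound on the number of counterexamples.

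It remains to bound the running time. Each counterexample ends exactly one stage, namely that of the component whose last leaf it reaches. After that, at most $s$ new stages are started.

Hence, after $N$ counterexamples, at most $N$ blaming steps and $N$ averaging steps have been applied to weight functions of a given node $v$. Every such function is therefore constant on each of at most $2N+1$ intervals. Its values lie in $(0,1]$ and have the common denominator $(n+1)2^N(R_v+3)^N$. In this representation, grids, blame and averages can be computed exactly in time polynomial in $N$, $s$ and $\log n$. Each of the $s$ running stages stores $O(s)$ weight functions. ∎

The large exponent in Theorem 3.1 is not needed if computation is free. In that case the quadratic bound of [CM] holds for every shape.

**Proposition 3.5** *If $|T|=s$, then $LC(TREE_n(T))\le s(s-1)\ln(n+1)$.*

**Proof:** We claim that a set $Z$ of examples that fits no $T_b$ has a subset of size at most $|T|$ that fits no $T_b$. This is clear for a leaf.

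Otherwise let the root have feature $\varphi$, yes-subtree $T'$ and no-subtree $T''$. Let $\theta$ be the largest threshold for which the examples of $Z$ with $\varphi(x)\le\theta$ can be fitted by $T'$. Then $\theta<n$. The examples with $\varphi(x)\le\theta+1$ cannot be fitted by $T'$, and those with $\varphi(x)>\theta$ cannot be fitted by $T''$. By induction these two facts have witnesses of sizes at most $|T'|$ and $|T''|$. Any root threshold sends the whole first witness to $T'$ or the whole second witness to $T''$. This proves the claim.

We conclude by the method of [BCGS]. Let $V$ be the set of vectors $b$ consistent with the counterexamples so far. Let $Z$ be the set of examples with which more than $(1-1/s)|V|$ of these vectors agree. Any $s$ examples of $Z$ fit some $T_b$, so all of $Z$ does. Propose such a tree. A counterexample lies outside $Z$, and so it leaves at most $(1-1/s)|V|$ vectors. Initially $|V|=(n+1)^{s-1}$. ∎

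## 4 A Characterization of the Architectures that Admit Credit Assignment

Let $F:\{0,1\}^d\to\{0,1\}$. For $b\in\{0,\ldots,n\}^d$ set

$$F_b(x):=F([x_1\le b_1],\ldots,[x_d\le b_d]),$$

where $[\,\cdot\,]$ denotes the truth value. Let $\mathcal C_n(F)$ be the class of all $F_b$. We call $F$ a *read-once tree function* if it is computed by a Boolean decision tree in which each variable labels at most one node of the entire tree.

**Theorem 4.1** *If $F$ is a read-once tree function, then $LC(\mathcal C_n(F))\le d(d+1)\ln(n+1)$. Given the tree, $\mathcal C_n(F)$ can be learned with hypotheses from $\mathcal C_n(F)$ in time polynomial in $d$ and $\log n$.*

*For every other function $F$ one has $LC(\mathcal C_n(F))\ge n-2$.*

For the second part we record which pairs of variables can be responsible for the same error. We say that $F$ is *sensitive to $i$ at $z$* if flipping $z_i$ changes $F(z)$. The graph $G_F$ has the $2d$ vertices $(i,a)$ with $1\le i\le d$ and $a\in\{0,1\}$, and two kinds of edges:

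- the *matching edges* $\{(i,0),(i,1)\}$;
- the *conflict edges* $\{(i,z_i),(j,z_j)\}$, for all $i\ne j$ and all $z$ at which $F$ is sensitive to both $i$ and $j$.

A cycle is *alternating* if the two kinds of edges alternate along it.

**Lemma 4.2** *If $G_F$ has an alternating cycle, then $LC(\mathcal C_n(F))\ge n-2$.*

**Proof:** Let the cycle pass through the matching edges of the distinct variables $i_1,\ldots,i_p$, with indices taken modulo $p$. Negating a variable of $F$ amounts to reflecting one coordinate of the domain. We may therefore assume that the conflict edges of the cycle are $\{(i_k,1),(i_{k+1},0)\}$.

The adversary considers the $n-1$ targets $F_{(c,\ldots,c)}$ with $1\le c\le n-1$. It suffices to find, for each hypothesis $F_h$, a counterexample that is valid for all of these targets except at most one.

The targets agree with each other on $\{1,n\}^d$. If $F_h$ differs from them on this set, we are done. Otherwise $1\le h_i\le n-1$ for every variable $i$ on which $F$ depends.

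The values $h_{i_k}$ cannot increase strictly all around the cycle. So there are $i=i_k$ and $j=i_{k+1}$ with $h_i\ge h_j$. Let $z$ be a point with $z_i=1$ and $z_j=0$ at which $F$ is sensitive to both $i$ and $j$. Set $x_i:=h_j$ and $x_j:=h_j+1$. For every other $l$, set $x_l:=1$ if $z_l=1$, and $x_l:=n$ if $z_l=0$.

Then $F_h(x)=F(z)$. On input $x$, a target with $c<h_j$ evaluates $F$ at $z$ with bit $i$ flipped. A target with $c>h_j$ evaluates $F$ at $z$ with bit $j$ flipped. Hence $(x,1-F(z))$ is a valid counterexample for every $c\ne h_j$. ∎

**Lemma 4.3** *If $F$ is a read-once tree function, then each nonempty set $F^{-1}(y)$ is connected in the Boolean cube.*

**Proof:** We use induction on the tree. The claim is clear for a leaf. Otherwise let $i$ be the root variable. The parts of $F^{-1}(y)$ with $z_i=0$ and with $z_i=1$ are each connected or empty. Suppose both are nonempty. The two subtrees use disjoint sets of variables, so some assignment gives both subtrees the value $y$. This yields an edge between the two parts. ∎

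We use the following theorem of Kotzig [K]: *if a nonempty finite graph has exactly one perfect matching, then some edge of this matching is a bridge.*

**Lemma 4.4** *If $G_F$ has no alternating cycle, then $F$ is a read-once tree function.*

**Proof:** We use induction on $d$, the case $d=0$ being trivial. The matching edges form the only perfect matching of $G_F$, since a second one would yield an alternating cycle. So some edge $\{(i,0),(i,1)\}$ is a bridge.

Delete this edge. Let $V_0$ be the set of variables $j\ne i$ whose two vertices lie in the connected component of $(i,0)$. Let $V_1$ consist of the remaining variables $j\ne i$. By the definition of the conflict edges:

(i) At no point is $F$ sensitive both to a variable of $V_0$ and to a variable of $V_1$.

(ii) If $F$ is sensitive at $z$ to $i$ and to a variable of $V_a$, then $z_i=a$.

Let $F^0$ and $F^1$ be the restrictions of $F$ to $z_i=0$ and $z_i=1$. Their graphs are subgraphs of $G_F$, so by induction both are read-once tree functions. We may assume that their trees contain only variables on which they depend.

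We claim that neither restriction $F^a$ depends on variables from both $V_0$ and $V_1$. Suppose $F^a$ is sensitive to $j\in V_0$ at $z$, and let $z'$ be $z$ with bit $j$ flipped. By (i), flipping a variable of $V_1$ changes neither $F^a(z)$ nor $F^a(z')$. So $F^a$ is sensitive to $j$ at the two new points as well, and the argument can be iterated. Hence one assignment to $V_0$ forces $F^a=0$ and another forces $F^a=1$, regardless of $V_1$. If $F^a$ also depended on $V_1$, then in the same way some assignment to $V_1$ would force $F^a=1$ regardless of $V_0$. This is a contradiction, and the claim follows.

If no variable is relevant for both $F^0$ and $F^1$, we put $i$ at the root and are done. Otherwise both restrictions are nonconstant and depend only on the same set $V_a$. By symmetry let this set be $V_1$. Then (ii) implies:

(iii) $F^0(z)=F^1(z)$ at every point $z$ at which $F^0$ is sensitive to some variable.

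We show that $F^0=F^1$, which completes the proof. Suppose $F^1(z)=y\ne F^0(z)$. Since $F^0$ is nonconstant, there is a point $z'$ with $F^0(z')=y$ at which $F^0$ is sensitive. By (iii), $F^1(z')=y$.

By Lemma 4.3 there is a path from $z$ to $z'$ on which $F^1$ has the value $y$ throughout. The value of $F^0$ changes along this path. So the path contains a point at which $F^0$ is sensitive and has the value $1-y$. This contradicts (iii). ∎

**Proof of Theorem 4.1:** If $F$ is a read-once tree function, then $\mathcal C_n(F)=TREE_n(T)$ for a shape $T$ with at most $d+1$ leaves. Theorem 3.1 and Proposition 3.5 apply. Otherwise $G_F$ has an alternating cycle by Lemma 4.4, and Lemma 4.2 applies. ∎

**Remark 4.5** The lower bound applies already to the majority of three tests. It uses the fact that the tests read separate attributes. When attributes are shared, geometry can make other architectures learnable, as for the class $TWO\text{-}BOX_{m,n}$ of [CM]. Theorem 3.1 holds for every assignment of attributes to the tests. So the read-once tree functions are exactly the architectures that are learnable under every such assignment.

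## 5 An Algorithm for Learning Decision Trees of Unknown Shape

**Theorem 5.1** *The class $DT_n^d(s,r)$ can be learned deterministically with $s^{O(1)}(2d)^{O(r)}\log n$ errors, in time polynomial in $d$ and this bound. The hypotheses are decision trees with at most $4s^2(4d)^r$ leaves. In particular:*

*a) Decision lists, nested differences of rectangles, and decision trees of any fixed rank are learnable in time polynomial in their size, $d$ and $\log n$.*

*b) Arbitrary decision trees with $s$ leaves are learnable with $(2d)^{O(\log s)}\log n$ errors.*

**Proof:** We construct one shape that can express all targets. The construction adapts the universal trees used for parity games [JL].

An *entry* consists of a test and a tree. A sequence of entries classifies $x$ by the tree of the first entry whose test $x$ passes. We define shapes $W(r,j)$, and sequences $\Lambda(r,j)$ of entries with unspecified thresholds, as follows.

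- $W(0,j)$ has one inner node and two leaves with different labels.
- For $r\ge1$, the sequence $\Lambda(r,-1)$ is empty.
- For $r\ge1$ and $j\ge0$, the sequence $\Lambda(r,j)$ consists of a copy of $\Lambda(r,j-1)$, then $2d$ middle entries, then another copy of $\Lambda(r,j-1)$. There is one middle entry for each feature, and each has a tree of shape $W(r-1,j)$.
- For $r\ge1$, the shape $W(r,j)$ is $\Lambda(r,j)$ followed by a last leaf with label 0.

We have $|W(r,j)|\le2|W(r,j-1)|+2d\,|W(r-1,j)|$. By induction, $|W(r,j)|\le4^{j+1}(4d)^r$ for $j\ge0$.

We show by induction on $r$ that $W(r,j)$ can express every tree of rank at most $r$ with fewer than $2^{j+1}$ leaves. For $r=0$, the thresholds $0$ and $n$ give the two constants.

Let $r\ge1$. In a tree of rank $r$, one of the two subtrees has smaller rank. Split off such subtrees until the remainder has smaller rank too, and give the remainder a test with threshold $n$. This writes the tree as a sequence of entries whose trees have rank less than $r$ and fewer than $2^{j+1}$ leaves in total.

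We embed every such sequence into $\Lambda(r,j)$ by induction on $j$, giving threshold 0 to unused entries. The empty sequence is trivial, and it is the only possibility for $j=-1$. Otherwise choose the first entry at which the running total of leaves reaches $2^j$, or the last entry if there is none. The part before this entry and the part after it each have fewer than $2^j$ leaves. They embed into the two copies of $\Lambda(r,j-1)$. The chosen entry is expressed by the middle entry with the same feature.

Hence $DT_n^d(s,r)\subseteq TREE_n(W(r,\lfloor\log s\rfloor))$, and Theorem 3.1 applies. For a), note that a nested difference of $k$ rectangles is a decision list with $2dk$ tests. For b), use $r\le\log s$. ∎

The target need not be given by a tree at all.

**Corollary 5.2** *Let $s\ge2$. The concepts that are constant on each of at most $s$ rectangles covering the domain can be learned with $(ds)^{O(\log^2s)}\log n$ errors, in time polynomial in this bound.*

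**Proof:** We adapt an argument of [EH] to build a decision tree for such a concept. Consider a rectangular region $Q$ that meets $p_0$ of the rectangles with value 0 and $p_1$ of those with value 1. If $p_0p_1=0$, then $Q$ becomes a leaf.

Otherwise some rectangle $B=\prod B_i$ of the cover contains at least $2^d/s$ of the $2^d$ corners of $Q=\prod Q_i$, counted with multiplicity. Hence $B_i\supseteq Q_i$ for all $i$ outside a set $I$ of size at most $\log s$. For $i\in I$, the interval $B_i$ contains exactly one endpoint of $Q_i$.

Every rectangle of the opposite value that meets $Q$ is disjoint from $B$ in some coordinate, and this coordinate must lie in $I$. So one $i\in I$ accounts for a fraction of at least $1/\log s$ of these rectangles. Split $Q$ by the test whether $x_i\in B_i$, and mark the edge to the part where this holds.

The product $p_0p_1\le s^2$ never increases, and along a marked edge it is multiplied by at most $1-1/\log s$. So every path has at most $r=O(\log^2s)$ marked edges, and the tree has rank at most $r$. Each test comes from one of the at most $2ds$ sides of the rectangles, and no test is repeated on a path. A leaf is determined by the positions of the marked edges on its path, so there are at most $(2ds+1)^r$ leaves. Now apply Theorem 5.1. ∎

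Finally we show that for tree hypotheses the two factors in Theorem 5.1 b) are both necessary, and that they multiply. Trees of depth $8m$ have at most $s=2^{8m}$ leaves, so the following bound has the form $d^{\Omega(\log s)}\log n$. The hypotheses of Theorem 5.1 satisfy its size restriction when $\log s\le d^{1/5}$ and $d$ is large.

**Theorem 5.3** *Let $d$ exceed a suitable absolute constant, let $m\ge1$ be an integer with $8m\le d^{1/4}$, and let $n\ge3$. Consider any learner for decision trees of depth $8m$ whose hypotheses are decision trees with fewer than $2^{d^{1/4}}$ leaves. It can be forced to make at least $d^{m/8}\lfloor\log(n-1)\rfloor$ errors.*

The adversary runs a separate binary search for each of many sets of attributes, and lets each counterexample advance only a few of these searches. This refines Angluin's approximate fingerprints [A] by a closure argument of a kind familiar from proof complexity (see [AHI]). Set $J:=\lceil d^{1/4}\rceil$ and $N:=\lfloor d^{0.4m}\rfloor$.

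**Lemma 5.4** *There are $N$ subsets of $\{1,\ldots,d\}$ of size $8m$ such that any $j\le J$ of them cover at least $7mj$ elements.*

**Proof:** Fix $8m$ disjoint groups of size $g:=\lfloor d/(8m)\rfloor\ge d^{3/4}/2$. Form each set by drawing one element from every group, uniformly and independently.

If $j\le J$ given sets cover fewer than $7mj$ elements, then at least $mj$ of their $8mj$ draws repeat an earlier one of these draws. Each draw does so with conditional probability at most $J/g$. So this event has probability at most $2^{8mj}(J/g)^{mj}$.

For large $d$ we have $256J/g\le d^{-0.4}/2$. The total probability of failure is then at most $\sum_{j=1}^JN^j(256J/g)^{mj}\le\sum_{j=1}^J2^{-j}<1$. ∎

**Proof of Theorem 5.3:** For a set $\tau$ from Lemma 5.4 and $1\le\theta\le n-1$, let $C_{\tau,\theta}(x)=1$ if $x_i>\theta$ for at least $4m$ indices $i\in\tau$. This concept is a decision tree of depth $8m$.

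For each $\tau$ the adversary keeps an interval $I_\tau$, initially $\{1,\ldots,2^L\}$ with $L:=\lfloor\log(n-1)\rfloor$. It calls $\tau$ *live* while $|I_\tau|\ge2$. For live $\tau$, let $c_\tau$ be the least element of the upper half of $I_\tau$.

Let $H$ be a hypothesis. We may assume that it has no tests with threshold $0$ or $n$. The adversary walks down $H$, fixing the values of a set $K$ of attributes and collecting a family $\mathcal A$ of live sets. Both start empty. It maintains two conditions:

(i) Each $\tau\in\mathcal A$ is contained in $K$, and at least $5m$ of its attributes have the value $c_\tau$.

(ii) Each live $\tau\notin\mathcal A$ has fewer than $2m$ attributes in $K$.

At a node whose attribute is in $K$, the walk follows the fixed value. At any other node the adversary makes a *free move*. It adds the attribute to $K$, with the value $1$ or $n$ chosen so that the walk enters a subtree with at most half of the leaves below this node. By the size restriction there are fewer than $J$ free moves.

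After a free move, each live set outside $\mathcal A$ has at most $2m$ attributes in $K$. The adversary now restores (ii). Starting from $\mathcal B=\emptyset$, it adds to $\mathcal B$, for as long as possible, a live set outside $\mathcal A\cup\mathcal B$ that has at least $2m$ attributes in $K\cup\bigcup\mathcal B$.

Every set that is ever added in this way brings at most $6m$ new attributes. If $|\mathcal A\cup\mathcal B|$ reached $J$, these sets would cover fewer than $J+6mJ\le7mJ$ attributes, contrary to Lemma 5.4. Hence $|\mathcal A\cup\mathcal B|<J$.

It follows that any $j$ sets of $\mathcal B$ cover at least $7mj-2mj=5mj$ attributes outside $K$. By Hall's marriage theorem, the sets $\tau\setminus K$ with $\tau\in\mathcal B$ have pairwise disjoint subsets of size $5m$. Give the attributes in the subset of $\tau$ the value $c_\tau$, and fix the remaining attributes of $\bigcup\mathcal B\setminus K$ arbitrarily. Add $\bigcup\mathcal B$ to $K$ and $\mathcal B$ to $\mathcal A$. Then (i) and (ii) hold again.

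Suppose the walk ends at a leaf with label $1-y$. Set all attributes outside $K$ to $n$ if $y=1$, and to $1$ if $y=0$. The adversary returns the resulting point $x$ with the label $y$.

For live $\tau\notin\mathcal A$, condition (ii) gives $C_{\tau,\theta}(x)=y$ for all $\theta\in I_\tau$. For $\tau\in\mathcal A$, condition (i) gives $C_{\tau,\theta}(x)=[c_\tau>\theta]$. This equals $y$ on exactly one half of $I_\tau$, and the adversary replaces $I_\tau$ by that half.

Each round thus performs fewer than $J$ halvings, whereas $NL$ halvings are needed until no set is live. So the adversary can play $\lceil NL/J\rceil$ rounds, with some set $\tau$ live at the start of the last one. Any $\theta$ in its final interval gives a target that is consistent with all counterexamples. For large $d$ we have $N/J\ge d^{0.4m-1/4}/4\ge d^{m/8}$. ∎

## 6 Open Problems

We have not optimized the exponent 15 in Theorem 3.1. Auer's lower bound for rectangles [Au] shows that it cannot be smaller than 2. Can the bound $O(s^2\log n)$ of Proposition 3.5 be reached in polynomial time?

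Theorem 4.1 classifies the architectures whose tests read separate attributes. We do not know a comparable structural description when the pattern of shared attributes is prescribed.

Lemma 2.2 depends on the fact that the possible tests at a node form a chain under inclusion. Can decision lists with interval tests $a\le x_i\le b$ also be learned in time polynomial in their length, $d$ and $\log n$?
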